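# Robust k-means on separated clusters: the limits of the best penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust $k$-means attaches a penalized error vector to every observation. Georgogiannis showed that it withstands outliers when the remaining data lie in $k$ balls of radius $r$, under a condition that forces the centers of the balls to be more than $6r$ apart. We determine how far any choice of penalty can improve this guarantee. Suppose that the dimension is unrestricted, $k\ge5$, the centers of the balls are at least $v$ apart, and each ball holds between $N$ and $M\ge3N$ points. For $v>6r$, the best penalty tolerates $N-1$ outliers. For $v=(4+2\delta)r$ with $0<\delta<1$, and for $N$ large in terms of $\delta$ and $M/N$, it tolerates
$$\Theta\Big(N\min\Big\{1,\ \frac NM\cdot\frac{\delta}{\log(1/\delta)}\Big\}\Big)$$
outliers, although $N-1$ can still be handled by other means. When $M\ge12N$, one dataset on the line with $O((1+N^2/M)/(1-\delta))$ outliers defeats all penalties at once. For $v\ge10r$ and $N$ large, we also find the order of the smallest worst-case displacement of the centers caused by $\varepsilon N\le N/4$ outliers.

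## 1 Introduction

Given observations $x_1,\dots,x_n\in\mathbb R^p$ and a penalty $f$, robust $k$-means [4, 11] solves
$$\min_{c_1,\dots,c_k,\;o_1,\dots,o_n}\ \sum_{i=1}^n\min_{l\le k}\Big\{\tfrac12\|x_i-c_l-o_i\|^2+f(\|o_i\|)\Big\}.\tag{RKM}$$
Eliminating the error vectors $o_i$ leaves the cost
$$R(\mathcal C)=\sum_{i=1}^n\phi\big(\min_l\|x_i-c_l\|\big),\qquad \mathcal C=(c_1,\dots,c_k),\tag{1}$$
where $\phi$ is the Moreau envelope of $f$. Choosing a penalty thus amounts to choosing $\phi$.

Georgogiannis [6] proved that two outliers can break (RKM) on unfavorable data. He also gave a positive result for the balanced datasets of Ben-David and Haghtalab [2]. Let the inliers lie in $k$ balls of radius $r$, with centers $v$ apart and between $N$ and $M$ points per ball. For $\phi(t)=g(\min\{t,\lambda\})$ with $g$ increasing, Theorem 2 of [6] recovers the balls in the presence of $m$ outliers, provided that $\lambda$ is suitable and
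$$m\,g(\lambda)<N\,g(v/2-2r)-(N+M)\,g(r).\tag{2}$$
Whatever $g$ is, (2) requires $v>6r$. Yet the balls are identifiable as soon as $v>4r$. It is natural to ask whether a better penalty, or a better proof, closes this gap.

Later work has mostly given sufficient conditions for particular objectives. Kushagra, Yu and Ben-David [8] analyze convex relaxations of the hard-thresholding objective. Their linear program works for $v>4r$ when the outliers are far from the inliers. Li and Cao [9] give separation conditions for the squared and linear losses in a two-ball model, and show how these deteriorate with imbalance. Outside the class (1), Dutta, Vijayaraghavan and Wang [3] tolerate fewer outliers than the smallest cluster under a margin condition. Kushagra, Samadi and Ben-David [7] prove upper and lower bounds for capturing all separated clusterings amid noise. We know of no earlier result that optimizes the guarantee of [6] over the penalty.

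Our findings are the following.

- **The constant 6 is a true threshold for (RKM).** For fixed $v/r\in(4,6)$, $k\ge5$ and $N$ large, the best penalty tolerates of order $N^2/M$ outliers. Above $6$ it tolerates $N-1$. For $M\ge3N$ we obtain the order uniformly in $v/r$ (Theorem 2).
- **Tuning on the data does not help.** For $4r<v<6r$, $k\ge5$ and $M\ge12N$, a single dataset defeats every $\phi$ (Theorem 1).
- **Imbalance also matters at large separations.** For $v\ge10r$, $k\ge3$ and $N$ large, the optimal displacement of the centers under $\varepsilon N\le N/4$ outliers has order $r\min\{1,\varepsilon(1+Mr/(Nv))\}$ (Theorem 3).

Section 2 fixes the model. Section 3 treats recovery of the partition and Section 4 the location of the centers. All proofs are in the appendix.

## 2 Preliminaries and a benchmark

Fix $k\ge2$, reals $r,v>0$ and integers $M\ge N\ge2$. Put
$$W=\frac MN,\qquad \delta=\frac{v-4r}{2r}.$$
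The ratio $W$ is $\rho_2/\rho_1$ in the notation of [2, 6].

**Definition 1.** The class $\mathcal D(m)$ consists of the multisets $X=B_1\cup\dots\cup B_k\cup O$, in a Euclidean space of any dimension, such that:

- $B_l$ lies in the closed ball of radius $r$ around a point $b_l$, and $\|b_l-b_j\|\ge v$ for $l\ne j$;
- $N\le|B_l|\le M$ and $|O|\le m$.

The points of $O$ are the outliers and the others are the inliers.

A *loss* is a continuous nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. This covers the envelopes of all nondecreasing penalties with $f(0)=0$, convex or not. The cost (1) always has a minimizer, since projecting the centers onto the convex hull of the data does not increase it.

**Definition 2.** A tuple $\mathcal C$ is *correct* if, after relabeling, every point of every $B_l$ is strictly closer to $c_l$ than to the other centers. A loss *recovers* $X$ if every minimizer of (1) is correct. It *tolerates* $m$ outliers if it recovers every $X\in\mathcal D(m)$.

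The loss may depend on $k,r,v,N,M,m$. Our impossibility results hold for all losses. Our positive results use only *admissible* ones. These are Moreau envelopes of penalties whose proximal map $P$ is continuous and nondecreasing, with $0\le P(t)<t$ on some interval $(0,\lambda)$ and $P(t)=t$ for $t\ge\lambda$. Such maps are unbiased in the sense of [6].

The standard construction of a penalty from a thresholding rule [1, 10] shows that admissibility costs little.

**Lemma 1.** *Let $\phi$ be a loss that is constant on $[\lambda_0,\infty)$, and let $\lambda>\lambda_0$ and $\alpha>0$. Some positive multiple of an admissible loss with threshold $\lambda$ is uniformly within $\alpha$ of $\phi$.*

The next proposition is an elementary benchmark. A *procedure* is any rule that splits $X$ into $k$ parts. It is correct if it induces $B_1,\dots,B_k$ on the inliers.

**Proposition 1.**

*(a) No procedure is correct on all of $\mathcal D(N)$. If $v\le4r$ and $M\ge2N$, none is correct on all of $\mathcal D(0)$.*

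*(b) If $v>4r$, a polynomial-time procedure that knows $k$ and $r$ is correct on all of $\mathcal D(N-1)$.*

## 3 On the number of outliers that robust k-means tolerates

We begin with an example in which (RKM) falls short of the benchmark.

**Theorem 1 (One dataset for all penalties).** *Let $0<\delta<1$, $k\ge5$ and $M\ge12N$. There is a dataset on the real line, as in Definition 1, with at most*
$$\frac{700\,(1+N^2/M)}{1-\delta}$$
*outliers, that no loss recovers. If $\phi(v/2-r)>0$, then every minimizer on this dataset is incorrect.*

Since the dataset does not depend on $\phi$, no data-driven choice of $\lambda$ or of the proximal map avoids the failure. When $M\ge N^2$, the number of outliers depends on $v/r$ alone.

The mechanism is simple. A large cluster would profit from a second center, which it can obtain if two small clusters merge. To prevent this, $\phi(v/2-r)$ must exceed $\phi(r)$ by a factor of order $W$. Outliers placed on the resulting steep part of $\phi$ then pull much harder than inliers resist. They move the centers of small clusters far enough to misassign a point.

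Our main result gives the exact order of the tolerance.

**Theorem 2 (Optimal tolerance).** *There is a universal constant $C_0$ for which the following hold. For $0<\delta<1$, write*
$$\tau=\min\Big\{1,\ \frac{\delta}{W\log(1/\delta)}\Big\}.$$

1. *If $\delta>1$, an admissible loss tolerates $N-1$ outliers, and no loss tolerates $N$.*
2. *If $0<\delta<1$ and $m\le\tau N/132$, an admissible loss tolerates $m$ outliers.*
3. *If $0<\delta<1$, $k\ge5$ and $W\ge3$, then any loss that tolerates $m$ outliers has*
$$m\le C_0\Big(\tau N+\frac1{\delta^2(1-\delta)}\Big).$$
4. *For every $\delta>0$ and $W\ge1$, any loss that tolerates $m$ outliers has $m\le26N\sqrt\delta+2\delta^{-5/2}$.*

Part 1 is close to what (2) yields for a steep $g$, and is included to complete the picture. Parts 2 and 3 match up to universal constants once $N$ is large in terms of $\delta$ and $W$. Part 4 shows that, even for clusters of equal size, the tolerated fraction vanishes as $v\downarrow4r$, whereas the benchmark remains $N-1$.

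The optimal loss has an explicit shape. With $r=1$, part 2 uses a smoothed version of
$$\phi(t)=\begin{cases}0,&t\le\delta^2,\\[2pt] \log\dfrac{t^2+\delta^2}{\delta^4+\delta^2},&\delta^2\le t\le1,\\[6pt] 2\log(1/\delta)+L\min\{t-1,\delta\},&t\ge1,\end{cases}\qquad L=\frac{2+16W\log(1/\delta)}{\delta}.\tag{3}$$
This is a Cauchy-type loss followed by a steep ramp. Its height at $t=1$ produces the logarithm in $\tau$. Part 3 shows that no other shape avoids this logarithm.

## 4 On the displacement of the centers

For $v>6r$ the partition can be protected. We now ask how well the centers themselves can be protected.

Let $\phi$ tolerate $m$ outliers. Define $\Delta(\phi)$ as the supremum of $\max_l\|c_l-c_l^\circ\|$ over all $X\in\mathcal D(m)$, all minimizers $\mathcal C$ for $X$, and all minimizers $\mathcal C^\circ$ for the inliers of $X$ alone. Both tuples are labeled according to the clusters.

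**Theorem 3 (Optimal displacement).** *Let $k\ge3$, $v\ge10r$, $0<\varepsilon=m/N\le1/4$ and $N\ge(2000/\varepsilon)^4$. Then, up to universal constants,*
$$\inf_\phi\Delta(\phi)\asymp r\,\min\Big\{1,\ \varepsilon\Big(1+\frac{Wr}{v}\Big)\Big\},$$
*where the infimum is over losses that tolerate $m$ outliers. The upper bound is attained by an admissible loss and needs no condition on $N$.*

The factor $1+Wr/v$ belongs to (RKM) and not to the problem. To see this, take the partition from Proposition 1(b). In each part, average the points that have more than half of the part within distance $2r$. All inliers are kept, and every outlier that is kept lies within $4r$ of the mean of the inliers. So the average moves by at most $4\varepsilon r$, for every $W$.

## 5 Conclusions

The separation $6r$ required in [6] marks a real change in the behavior of robust $k$-means. Below it the method can still be made to work, down to $4r$, but every penalty pays for unequal cluster sizes.

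Two cases remain open. For $W<3$ our bounds match when $\delta$ is bounded away from zero, but as $\delta\to0$ they place the tolerated fraction only between $\delta/\log(1/\delta)$ and $\sqrt\delta$. Also, our sharp bounds for $\delta\to0$ and the lower bound in Theorem 3 use dimension $N-1$, so the answers may differ in fixed dimension.

## References

[1] A. Antoniadis. Wavelet methods in statistics: some recent developments and their applications. *Statistics Surveys* 1, 2007.

[2] S. Ben-David and N. Haghtalab. Clustering in the presence of background noise. *ICML*, 2014.

[3] A. Dutta, A. Vijayaraghavan and A. Wang. Clustering stable instances of Euclidean k-means. arXiv:1712.01241.

[4] P. Forero, V. Kekatos and G. Giannakis. Robust clustering using outlier-sparsity regularization. *IEEE Trans. Signal Process.* 60, 2012.

[5] M. T. Gallegos and G. Ritter. A robust method for cluster analysis. *Ann. Statist.* 33, 2005.

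[6] A. Georgogiannis. Robust k-means: a theoretical revisit. *NIPS*, 2016.

[7] S. Kushagra, S. Samadi and S. Ben-David. Finding meaningful cluster structure amidst background noise. *ALT*, 2016.

[8] S. Kushagra, Y. Yu and S. Ben-David. Provably noise-robust k-means clustering. arXiv:1711.11247.

[9] R. Li and J. Cao. The condition-number principle for prototype clustering. arXiv:2604.07744.

[10] Y. She. Thresholding-based iterative selection procedures for model selection and shrinkage. *Electron. J. Statist.* 3, 2009.

[11] D. Witten. Penalized unsupervised learning with outliers. *Statistics and Its Interface* 6, 2013.

## A Appendix

We rescale so that $r=1$ and $v=4+2\delta$. Inliers of different clusters are then at least $2+2\delta$ apart. A *mass* is a set of $N$ coincident points. A center *serves* a point if it is nearest to that point.

### A.1 Proof of Lemma 1

Shift $\phi$ slightly to the right, mollify it, and add a small multiple of Tukey's biweight loss with threshold $\lambda$. This gives a loss $g$ within $\alpha$ of $\phi$ whose even extension is $C^2$, with $g'>0$ on $(0,\lambda)$ and $g'=0$ on $[\lambda,\infty)$. Rescale $g$ so that $g''\le1$.

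The function $q(t)=t^2/2-g(t)$ is then convex. With $q^*$ its conjugate, put
$$f(o)=q^*(o)-o^2/2=\sup_t\{g(t)-(t-o)^2/2\}.$$
This function is even, and $f(0)=0$ because $g(t)\le t^2/2$. It is nondecreasing on $[0,\infty)$, where it equals $\sup_{s\ge0}\{g(o+s)-s^2/2\}$. By biconjugation,
$$\min_o\{(t-o)^2/2+f(o)\}=t^2/2-q(t)=g(t),$$
and the unique minimizer is $P(t)=q'(t)=t-g'(t)$. Hence $g$ is admissible. ∎

### A.2 Proof of Proposition 1

(a) Take $k+1$ masses at mutual distances at least $v$. Any one of them may be $O$, so a correct procedure would have to put them in $k+1$ different parts.

For the second claim, take masses at $0,2,4$ on the line and $k-2$ distant masses. The middle mass can be grouped with the left one (ball centers $1$ and $5$) or with the right one (ball centers $-1$ and $3$).

(b) Join two points if they are within distance $2$. On the inliers this graph is the disjoint union of the cliques $B_l$. Delete induced three-vertex paths until none is left, as in the folklore approximation algorithm for cluster vertex deletion.

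The surviving graph is a disjoint union of cliques. Let $K_1,\dots,K_k$ be the $k$ largest, padded with empty sets if necessary. Assign each $x\in X$ to a $j$ that minimizes $|S_x\triangle K_j|$, where $S_x$ is the set of survivors within distance $2$ of $x$.

Suppose that $b$ paths were deleted. Each contains an outlier, so at most $t=N-1-b$ outliers survive and at most $2b$ inliers were deleted. If $s_l$ points of $B_l$ survive, then $s_l+s_j\ge2N-2b>2t$ for $l\ne j$. We may therefore assume that $s_l>t$ for all $l<k$.

A clique without inliers has at most $t$ points. So we may label the cliques such that $K_l$ contains the survivors of $B_l$ for $l<k$.

Outliers contribute at most $t$ to any $|S_x\triangle K_j|$. For $x\in B_l$ with $l<k$, inliers contribute $0$ when $j=l$, and at least $s_l>t$ otherwise. For $x\in B_k$, they contribute at most $s_k$ when $j=k$, and $s_k+s_j>s_k+t$ otherwise. Every inlier is thus assigned correctly. ∎

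### A.3 Proof of Theorem 1

Let $\eta=1-\delta$, $y=4+2\delta$ and $\mu=\lceil12N/W\rceil+2$. Comparing a split with a merge, as in step 2, is familiar from breakdown arguments [5, 6].

**1. The dataset.** From left to right, with gaps large enough for Definition 1, place:

- $k-5$ masses;
- a *heavy* cluster, with $\lfloor M/2\rfloor$ points at each end of an interval of length $2$;
- two masses at distance $2+2\delta$, each at the inner end of its ball;
- a mass $Q$ at $0$, with ball center $-1$;
- a cluster $Q'$ with one point at $2+2\delta$ and $N$ points at $y$, with ball center $3+2\delta$.

The outliers form two progressions. The first has $\mu$ points at each $j\eta$ with $1\le j\le T_1=\lceil(1+2\delta)/\eta\rceil$. It lies in $(0,2+\delta)$. The second has $11\mu$ points at each $y+j\eta$ with $1\le j\le T_2=\lceil4/\eta\rceil$.

Since $T_1\le3/\eta$ and $T_2\le5/\eta$, there are at most $58\mu/\eta\le700(1+N/W)/\eta$ outliers.

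**2. The loss must be steep.** Suppose that $\mathcal C$ is a correct minimizer, and let $c<c'$ be the centers of $Q$ and $Q'$. Voronoi cells on the line are intervals. So all outliers are served by $c$ or $c'$, and the second progression is served by $c'$.

Put $J=\phi(1+\delta)$. Replace the centers of the heavy cluster and of the two close masses by the two ends of the former and the midpoint of the latter. The new tuple is incorrect, and the cost changes by at most $2NJ-\lfloor M/2\rfloor\phi(1)$.

If $J=0$, the new tuple is an incorrect minimizer and we are done. Assume that $J>0$; we will reach a contradiction. Optimality gives $\phi(1)\le6J/W$. As $J\le\phi(3)$, it follows that
$$\phi(1)\le J/2,\qquad N\phi(1)\le(\mu/2-1)J,\qquad N\phi(1)+\phi(3)\le\mu\,\phi(3)/2.\tag{4}$$

**3. The pull of a progression.** Let $\psi$ be nondecreasing, let $T\eta\ge1+2\delta$, and put $S(t)=\sum_{j=1}^T\psi(|j\eta-t|)$. Then
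$$S(t)-S(t+\eta)=\psi(|T\eta-t|)-\psi(|t|).$$
This is nonnegative for $t\le\delta$. For $-1\le t\le\delta$ it is at least $G=\psi(T\eta-\delta)-\psi(1)\ge0$.

Given $t\le\delta$, advance in steps of $\eta$ until reaching a point $t'\in(\delta,1]$. The last step starts in $[-1,\delta]$. If $t<-\delta$, there are at least $\lceil2\delta/\eta\rceil\ge2/(3\eta)$ steps, and the last $\lceil2\delta/\eta\rceil$ of them start in $[-1,\delta]$. Hence
$$S(t)-S(t')\ge G,\qquad\text{and}\qquad S(t)-S(t')\ge\frac{2G}{3\eta}\quad\text{if }t<-\delta.\tag{5}$$
For the second progression we use $\psi=\phi$, which gives $G\ge\phi(3)-\phi(1)\ge\phi(3)/2$.

**4. We have $c'\ge y-\delta$.** Otherwise apply (5) with $t=c'-y$. Move $c'$ to $y+t'$ and $c$ to $0$. The second progression saves at least $11\mu\phi(3)/(3\eta)$.

Afterwards $Q$ costs nothing and the first progression costs at most $3\mu\phi(3)/\eta$. By (4), $Q'$ costs at most $\mu\phi(3)/2$. Since $11/3>7/2$, the total cost has decreased, which is impossible.

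**5. We have $c>\delta$.** Otherwise apply (5) with $t=c$ and $\psi=\min\{\phi,\phi(2)\}$, and move $c$ to $t'$.

By step 4, each point $x$ of the first progression is more than $2$ away from $c'$. So its old cost is at least $\psi(|x-c|)$. It is within $2$ of $t'$, so its new cost is at most $\psi(|x-t'|)$.

The progression therefore saves at least $\mu(J-\phi(1))\ge\mu J/2$. The cost of $Q$ rises by at most $N\phi(1)<\mu J/2$. Again the total cost has decreased.

**6. We have $c'>y+\delta$.** By steps 4 and 5, $(c+c')/2>2+\delta$, so $c$ serves the whole first progression. Suppose that $t=c'-y\le\delta$, and move $c'$ to $y+t'$. The second progression saves at least $11\mu\phi(3)/2$, while the cost of $Q'$ rises by at most $\mu\phi(3)/2$. This is impossible.

Steps 5 and 6 give $(c+c')/2>2+2\delta$. The point of $Q'$ at $2+2\delta$ is thus closer to $c$ than to $c'$, contradicting correctness. ∎

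### A.4 Proof of Theorem 2, parts 1 and 2

Call $\mathcal C$ *good* if each $b_l$ has a center $c_l$ at distance less than $1+\delta$. A good tuple is correct, because $\|x-c_l\|<2+\delta<\|x-c_j\|$ for $x\in B_l$ and $j\ne l$.

We use the following consequence of Lemma 1. Suppose that, under an eventually constant loss $\phi$, every tuple lacking some property can be improved by at least $\gamma>0$, uniformly over $\mathcal D(m)$. Take $\alpha<\gamma/(2(kM+m))$ in Lemma 1. Then all minimizers for the resulting admissible loss have the property.

The next lemma adapts the counting argument of [2, Lemma 2] and [6, Theorem 2].

**Lemma 2.** *Let $\phi=H$ on $[\lambda_0,\infty)$, where $\lambda_0\le1+\delta$. Say that a center sees $B_l$ if it is at distance less than $\lambda_0$ from some point of $B_l$. Then either seeing is a bijection between centers and clusters, or the cost can be lowered by at least $(N-m)H-(N+M)\phi(1)$.*

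*Proof.* A center sees at most one cluster, since $2\lambda_0\le2+2\delta$. So if seeing is not a bijection, some $B_l$ is unseen.

If some center sees nothing, move it to $b_l$. Otherwise two centers see the same $B_j$; move them to $b_j$ and $b_l$.

The cost of $B_l$ falls by at least $N(H-\phi(1))$. That of $B_j$ rises by at most $M\phi(1)$, and that of the outliers by at most $mH$. No other cost rises. ∎

In particular, if $H\ge8W\phi(1)$ and $m\le N/4$, the improvement is at least $NH/2$.

**Part 1.** Put $\lambda_0=\min\{\delta,2\}>1$. Let $\phi$ vanish on $[0,1]$, rise linearly to $1$ at $\lambda_0$, and stay constant afterwards. For $m=N-1$, Lemma 2 improves by at least $1$ any tuple that leaves a cluster unseen. In all other tuples,
$$\|c_l-b_l\|<1+\lambda_0=\min\{1+\delta,3\}\quad\text{for all }l,\tag{6}$$
so they are good. Proposition 1(a) gives the converse.

**Part 2.** Take $\phi$ from (3), with $\lambda_0=1+\delta$. It is $L$-Lipschitz, its height is $H\ge L\delta\ge8W\phi(1)$, and
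$$\phi'(t)\ge\frac{2t}{t^2+\delta^2}\qquad\text{for almost all }t\in(\delta^2,1+\delta).\tag{7}$$
Considering $\delta\le1/e$ and $\delta>1/e$ separately gives $\tau L<22$. Hence $m<N/(6L)\le N/12$.

Let $\mathcal C$ fail to be good. By Lemma 2 we may assume that $c_l$ is the only center that sees $B_l$, for each $l$. Choose $l$ with $\rho=\|c_l-b_l\|\ge1+\delta$, and note that $\rho<3$. Moving $c_l$ cannot raise the cost of another cluster. There are two cases.

Suppose first that at least half of $B_l$ is at distance at least $1+\delta$ from $c_l$. Moving $c_l$ to $b_l$ saves at least
$$N(H/2-\phi(1))-mH\ge NH/8.$$

Otherwise translate so that $b_l=0$, and write $c_l=\rho e$ with $e$ a unit vector. Move $c_l$ towards $0$ by $h=\delta-\delta^2$. For $x\in B_l$ and $t\in[\rho-h,\rho]\subset[1+\delta^2,3]$, the distance $d(t)=\|x-te\|$ satisfies $d\ge\delta^2$ and
$$d'(t)=\frac{t^2+d^2-\|x\|^2}{2td}\ge\frac{d^2+\delta^2}{6d}.$$
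So no point of $B_l$ becomes more expensive. By (7), each point with $d(\rho)<1+\delta$ saves at least $h/3$. The outliers lose at most $mLh$ in total. The net saving is at least $h(N/6-mL)>0$.

All these improvements are uniform over $\mathcal D(m)$, so an admissible loss has only good minimizers. ∎

### A.5 Proof of Theorem 2, parts 3 and 4

Let $\delta>0$ and let $\phi$ tolerate $m\ge0$ outliers. Define
$$\omega(h)=\max_{0\le s\le v}\{\phi(s+h)-\phi(s)\}.$$
Summing increments gives
$$\phi(t)\le\lceil t/h\rceil\,\omega(h)\qquad(0\le t\le v).\tag{8}$$
The plan is to show that $\phi$ has a large increment, that outliers can exploit it, and that some cluster offers little resistance.

**Lemma 3.** *We have $\phi(v)>0$, and hence $\omega(h)>0$ for all $h>0$. If $k\ge3$ and $W\ge3$, then both $\omega(2\delta)$ and $\phi(v)$ are at least $W\phi(1)/12$.*

*Proof.* Suppose that $\phi(v)=0$, and take $k$ masses at spacing $v$. Put two centers on the second mass and one on each later mass. This is an incorrect tuple of cost zero, a contradiction.

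For the second claim, use a heavy cluster and two close masses as in A.3, together with $k-3$ distant masses and no outliers. Let $s\in[0,1]$ minimize $\phi(s)+\phi(2-s)$, and let $E\ge\phi(1)$ be the minimum. Every correct tuple costs at least $\lfloor M/2\rfloor E$.

Now put a center on each distant mass and on each end of the heavy cluster. Put the last center between the close masses, at distances $s+2\delta$ and $2-s$ from them. This tuple costs at most $N(E+\phi(s+2\delta)-\phi(s))$. Since minimizers are correct,
$$\phi(s+2\delta)-\phi(s)\ge\big(\lfloor M/2\rfloor/N-1\big)E\ge(W/2-5/4)\,\phi(1)\ge W\phi(1)/12.$$
As $s+2\delta\le v$, both claims follow. ∎

Fix a unit vector $e$ and a point $z=\zeta e$ with $0\le\zeta\le2$. For a set $Y$ of $N-2$ points in the unit ball, define its *resistance* at $z$ by
$$\Gamma=\sup_c\sum_{x\in Y}\big[\phi(\|x-z\|)-\phi(\|x-c\|)\big].$$
We call the summand the *saving* of $x$.

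**Lemma 4.** *Let $0<h\le1$, and let $s_*$ attain $\omega(h)$. Consider the dataset made of $B_1=Y\cup\{e,-e\}$, masses at $-(jv-1)e$ for $1\le j<k$, and $m$ outliers at $z+s_*e$. If $(m-8/h)\,\omega(h)>\Gamma$, then some minimizer has*
$$\langle c_1,e\rangle>\zeta-h\qquad\text{and}\qquad\|c_1+e\|<2+2\delta.$$

*Proof.* The dataset belongs to $\mathcal D(m)$, with ball centers $0$ and $-jve$. Take a minimizer, which is correct.

For $j\ne1$, the affine function $x\mapsto\|x-c_j\|^2-\|x-c_1\|^2$ is negative at the mass served by $c_j$ and positive at $-e$. It is therefore positive at the outliers, so $c_1$ serves them.

Moving each $c_j$ with $j\neq1$ onto its mass gives another minimizer, which is again correct. Correctness at $-e$ gives $\|c_1+e\|<v-2=2+2\delta$.

If $\langle c_1,e\rangle\le\zeta-h$, each outlier costs at least $\phi(s_*+h)$. Replacing $c_1$ by $z$ then changes the cost by at most $\Gamma+2\phi(3)-m\,\omega(h)$. By (8), $2\phi(3)\le8\,\omega(h)/h$, so this change is negative, a contradiction. ∎

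For $\delta\le1/4$, take $\zeta=1+4\delta$ and $h=2\delta$. The two conclusions of Lemma 4 are then incompatible. Hence every $Y$ satisfies
$$m\le\frac4\delta+\frac{\Gamma}{\omega(2\delta)}\qquad(\zeta=1+4\delta).\tag{9}$$

It remains to construct sets of small resistance. Write $\Phi(u)=\phi(\sqrt u)$, and let $e,e_1,\dots,e_{N-2}$ be orthonormal. For $a^2\le u\le1$, the $i$-th point of $Y$ has *type* $(u,a)$ if it equals
$$x_i=z-ae+\sqrt{u-a^2}\;e_i.$$
Then $\|x_i-z\|^2=u$ and $\|x_i\|^2=\zeta^2-2a\zeta+u$. For $\zeta=1+4\delta$, the point lies in the unit ball whenever $a\ge u/2+4\delta$.

Write an arbitrary center as $c=z-se+w$ with $w\perp e$. Then
$$\|x_i-c\|^2=u-2as+s^2+\|w\|^2-2\sqrt{u-a^2}\,\langle w,e_i\rangle.$$
Fix $\xi>0$. If the last two terms sum to less than $-\xi^2$, then $\langle w,e_i\rangle>\xi\|w\|$. This happens for at most $\xi^{-2}$ indices, which we call *exceptional*. Every other point satisfies
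$$\|x_i-c\|^2\ge u-(2as-s^2+\xi^2).\tag{10}$$
An exceptional point saves at most $\Phi(u)$.

**Lemma 5 (One layer).** *Let $0<U\le1$ and $a^2\le U/2$. There is $u\in[U/2,U]$ such that, if all points have type $(u,a)$, then*
$$\Gamma\le\Phi(U)\Big(\frac{2N(a^2+\xi^2)}U+\xi^{-2}\Big).$$

*Proof.* If $\Phi(U)=0$, take $u=U$. Otherwise put $\sigma=2\Phi(U)/U$, and let $u$ minimize $\Phi(u)-\sigma u$ on $[0,U]$. Comparison with the endpoint $U$ gives $u\ge U/2$.

For $0\le u'\le u$, minimality gives $\Phi(u)-\Phi(u')\le\sigma(u-u')$. Since $2as-s^2\le a^2$, (10) bounds each nonexceptional saving by $\sigma(a^2+\xi^2)$. ∎

**Proof of part 4.** For $\delta>1/25$ the bound follows from $m<N$. Otherwise apply Lemma 5 with $\zeta=1+4\delta$, $U=2\delta$, $a=5\delta$ and $\xi=\delta$. The points lie in the unit ball, and
$$\Gamma\le(26N\delta+\delta^{-2})\,\phi(\sqrt{2\delta}).$$
By (8), $\phi(\sqrt{2\delta})\le\delta^{-1/2}\omega(2\delta)$. Now (9) gives the claim. ∎

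The logarithm in part 3 requires two layers. The first sits at a scale where $\Phi$ grows slowly. The second, close to $z$, removes the incentive for the center to move deep into the ball.

**Lemma 6 (Two layers).** *Let $\delta\le2^{-16}$, $\zeta=1+4\delta$ and $\kappa=4/\log(1/\delta)$. Some $Y$ in the unit ball has*
$$\Gamma\le\phi(1)\,\big(142\,\kappa\delta N+3\delta^{-2}\big).$$

*Proof.* If $\phi(1)=0$, points of type $(2\delta,5\delta)$ give $\Gamma=0$. Otherwise normalize so that $\phi(1)=1$. We use (10) with $\xi=\delta$. The bounds in steps 1–3 concern nonexceptional points.

**1. The outer layer.** Let $u_1$ minimize $\Phi(u)-\kappa\log u$ on $(0,\delta^{1/2}]$. Comparison with the right endpoint gives $\kappa\log(\delta^{1/2}/u_1)\le1$, that is, $u_1\ge\delta^{3/4}$. So the type $(u_1,u_1)$ lies in the unit ball.

Put $D=2u_1s-s^2+\delta^2$. Since $D\le u_1^2+\delta^2\le2u_1^2$, we have
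$$D_+/u_1\le\min\{2s_++\delta,\ 2\delta^{1/2}\}\le1/2.$$
By minimality, $\Phi(u_1)-\Phi(u_1-D_+)\le-\kappa\log(1-D_+/u_1)\le2\kappa D_+/u_1$. A point of this type therefore saves at most
$$g_1(s)=\kappa\min\{4s_++2\delta,\ 4\delta^{1/2}\}.$$

**2. The inner layer.** Put $\theta=\delta^{5/4}$, and let $u_0$ minimize $\Phi(u)+\theta/u$ on $(0,2\delta]$. Comparison with the right endpoint gives $\theta/u_0\le2$. So $u_0\ge\theta/2\ge52\delta^2$, and the type $(u_0,5\delta)$ is well defined and lies in the unit ball.

Put $\sigma=\theta/u_0^2\le4/\theta$. Minimality gives
$$\Phi(u_0)-\Phi(u)\le\sigma\,(u_0-u)\,\frac{u_0}{u}\qquad(0<u\le2\delta).\tag{11}$$
For this type the bracket in (10) is $10\delta s-s^2+\delta^2\le26\delta^2\le u_0/2$. By (11), such a point saves at most $52\sigma\delta^2$, for every $s$.

If $\sigma\delta\le\kappa$, give all points this type. Then $\Gamma\le52\kappa\delta N+\delta^{-2}$, and we are done.

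**3. The inner layer pushes back.** Assume now that $\sigma\delta>\kappa$. Since $\kappa\ge\delta^{1/4}$, we have $u_0^2<\theta\delta/\kappa\le\delta^2$.

For $s>22\delta$, (10) shows that the squared distance from an inner point to $c$ is at least $u_0+s^2/2$. Apply (11) at $u=u_0+\min\{s^2,\theta\}/2$, which is at most $2u_0\le2\delta$. An inner point thus saves at most
$$g_0(s)=\begin{cases}52\sigma\delta^2,&s\le22\delta,\\ -\sigma\min\{s^2,\theta\}/4,&s>22\delta.\end{cases}$$
The bound $\sigma\le4/\theta$ gives $|g_0|\le1$.

**4. Mixing the layers.** Put $\beta=\kappa/(\sigma\delta)<1$. For $s\le22\delta$,
$$\beta g_0(s)+g_1(s)\le52\kappa\delta+90\kappa\delta=142\kappa\delta.$$
For $s>22\delta$, using $\delta^{1/4}\le1/16$,
$$\beta g_0(s)\le-\kappa\min\{5s,\ \delta^{1/4}/4\}\le-\kappa\min\{5s,\ 4\delta^{1/2}\}\le-g_1(s).$$

Give $\lceil\beta(N-2)\rceil$ points the inner type and the rest the outer type. Since $g_1\ge0$, the bounds $g_0$ and $g_1$ sum over $Y$ to at most $142\kappa\delta N+1$, where the last term accounts for rounding. Each exceptional point saves at most $1$, which exceeds its bound by at most $2$. The lemma follows. ∎

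**Proof of part 3.** Suppose that $\delta\le2^{-16}$. Lemma 3 gives $\phi(1)\le12\,\omega(2\delta)/W$. Substituting Lemma 6 into (9) yields
$$m\le6816\,\frac{N\delta}{W\log(1/\delta)}+13\,\delta^{-2}.$$

Suppose next that $2^{-16}<\delta<1$. By Proposition 1(a) and Theorem 1,
$$m\le\min\Big\{N,\ \frac{700(1+N/W)}{1-\delta}\Big\}.$$
For $W<12$ this needs only Proposition 1(a), because the minimum then equals $N$. Finally, $\log(1/\delta)\le(1-\delta)/\delta$ gives $1/(1-\delta)\le2^{32}\,\delta/\log(1/\delta)$, which completes the proof. ∎

### A.6 Proof of Theorem 3

Put $A=1+W/v$.

**1. Lower bound.** Let $\phi$ tolerate $m$ outliers, and put $h=\min\{1,\varepsilon A\}/2000$. The assumption on $N$ gives $N\ge h^{-4}$ and $m\ge16/h$.

Apply Lemma 5 with $U=1$, $\zeta=a=2h$ and $\xi=h$. The resulting set $Y$ lies in the unit ball and is orthogonal to $e$. Its resistance satisfies
$$\Gamma\le(10Nh^2+h^{-2})\,\phi(1)\le11Nh^2\phi(1).$$

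By (8), $\omega(h)\ge h\phi(1)/2$. If $W\ge3$, then (8) and Lemma 3 also give $\omega(h)\ge hW\phi(1)/(24v)$. In either case $\omega(h)\ge hA\phi(1)/48$, and so
$$(m-8/h)\,\omega(h)\ge\frac{\varepsilon N}{2}\,\omega(h)\ge20Nh^2\phi(1).$$
The left side is positive, so it exceeds $\Gamma$ even when $\phi(1)=0$. Lemma 4 now provides a minimizer with $\langle c_1,e\rangle>h$.

For the inliers alone, there is a minimizer whose other centers sit on the masses. The cluster $B_1$ is invariant under reflection in $e^\perp$. Reflecting $c_1^\circ$ if necessary, we obtain a minimizer with $\langle c_1^\circ,e\rangle\le0$. Hence $\Delta(\phi)>h$.

**2. Upper bound.** Put $L=6+80W/v\le80A$. If $\varepsilon L>1/4$, use the loss from part 1 of Theorem 2. By (6) it has $\Delta\le6$, which suffices.

Otherwise put $\lambda_0=v/2-1\ge4$. Let $\phi(t)=t^2$ on $[0,3]$, let $\phi$ have slope $L$ on $[3,\lambda_0]$, and let it be constant afterwards. This loss is $L$-Lipschitz and is convex on $[0,\lambda_0]$. With $\Lambda=\lambda_0-2\ge2$, its height satisfies $8W\phi(1)\le H\le2L\Lambda$. By Lemma 2, it suffices to consider tuples in which $c_l$ alone sees $B_l$, for each $l$.

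Let $\bar x$ be the mean of $B_l$, and write $c_l=\bar x+te$ with $t\ge0$ and $\|e\|=1$. All points of $B_l$ are within $2$ of $\bar x$. Consider
$$F(t)=\frac1{|B_l|}\sum_{x\in B_l}\big[\phi(\|x-\bar x-te\|)-\phi(\|x-\bar x\|)\big].$$
This function equals $t^2$ on $[0,1]$, is convex on $[0,\Lambda]$, and is nondecreasing for $t\ge2$. Therefore $F(t)\ge\min\{t,\Lambda\}\min\{t,1\}$.

Moving $c_l$ to $\bar x$ raises the cost of the outliers by at most $m\min\{Lt,H\}\le2mL\min\{t,\Lambda\}$. The net saving is thus at least
$$N\min\{t,\Lambda\}\big(\min\{t,1\}-2\varepsilon L\big).$$
For $t\ge3\varepsilon L$ this is at least $3N\varepsilon^2L^2>0$.

As in A.4, we pass to an admissible loss. For that loss and every dataset in $\mathcal D(m)$, each minimizer has its centers within $3\varepsilon L\le3/4$ of the cluster means. Such tuples are good, so the loss tolerates $m$ outliers. Applying this to $X$ and to its inliers gives
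$$\Delta\le6\varepsilon L\le480\min\{1,\varepsilon A\}.\qquad∎$$
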